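# The complexity of editing a transformer's context

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a token in the context of a causal transformer is changed, the standard remedy is to keep the key–value cache before the edit and recompute everything after it. For $L$ layers, $H$ heads, $n$ tokens and an edit among the last $m$ of them, this costs about $LHmn$. We prove that it is optimal for every $L\ge 3$: unless the strong exponential time hypothesis (SETH) is false, no algorithm updates the next-token prediction polynomially faster. The bound allows any polynomial preprocessing and any constant error below $0.49$. For one head, it holds even when the attention logits span only $\ln n+5$, and the coefficient of $\ln n$ cannot be lowered. Under non-uniform SETH, even a repair procedure trained at unlimited cost does little better than guessing on some distribution of edits. In contrast, two layers admit edits in almost linear time, and we determine which hybrids of attention and recurrence share this property.

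## 1 Introduction

A causal transformer reads its context once and stores the keys and values of every token. After this *prefill*, which takes time quadratic in the context length $n$, a new token can be appended in linear time. But contexts also change in other ways. A programmer modifies a line in a file, an agent rewrites its notes, a record has to be erased, or a cached document is placed behind a new prompt. Each such change invalidates the cache from that point on. Serving systems keep the unchanged prefix and prefill the rest again, a method known as *prefix caching* [ZYX+24, DLH+26]. In the worst case, one changed token costs a full quadratic prefill.

Much effort has gone into avoiding this cost, by reusing stale entries [GCL+24, HZL+25], recomputing selected entries [YLL+25], or training the model to compensate [YHW+25]. These methods have no worst-case accuracy guarantee, and to our knowledge it has been open whether a substantially faster method can have one. The known quadratic lower bounds concern evaluation from scratch. Since $n$ edits can produce any context, they yield at best a linear bound per edit. This leaves the cost of an edit anywhere between $n$ and $n^2$.

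*We settle this question under SETH: from three layers on, prefix caching is optimal up to subpolynomial factors.* The bound is tight simultaneously in the depth, the number of heads, the context length and the distance of the edit from the end (Theorem 3.1). The algorithm may store whatever it likes, and it need not produce a cache. It only has to name the next token when that token has probability at least $0.99$.

The difficulty does not come from long sequences of edits. A *single* edit to a fixed context takes almost quadratic time, unless preprocessing takes almost cubic time, which is the cost of tabulating every answer (Theorem 3.9). Nor is it removed by learning. Under non-uniform SETH, there is a document and a distribution of short prompts on which no polynomial-size, truly subquadratic procedure is right $51\%$ of the time, however it was trained (Theorem 3.10).

We also identify what makes edits expensive. Consider a stack of attention, recurrent and sliding-window layers, at least two of which see the whole prefix. Its edit time is quadratic exactly when some attention layer has such a layer both below and above it, and is linear otherwise (Theorem 4.1). Quadratic cost also needs attention that is sharp enough to single out one token (Theorem 4.2).

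### Related work

Hardness of evaluating attention under SETH was shown in [DWH23, AS23]; see also [GHS+25]. Alman and Yu [AY25] showed how an attention layer can detect an orthogonal pair of vectors. Saha, Xu, Ye and Yu [SXYY26] proved that evaluating a whole transformer takes time $LHn^{2-o(1)}$. We use their idea of giving each head its own part of the search space. In their terms, our theorem says that this cost is incurred again on every edit.

The closest dynamic result is by van den Brand, Song and Zhou [BSZ24]. They maintain one attention layer exactly under changes to entries of the key and value matrices. Their lower bound uses the hinted matrix–vector conjecture and matrices of dimension polynomial in $n$. At dimension $n^{o(1)}$, one layer can be updated in almost linear time, so the obstacle found here is a different one and comes from composing layers. More references are in Appendix A.

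### A brief overview of the main result

We split the variables of a formula into four parts and encode partial assignments as subsets of a small universe. The formula is satisfiable exactly when four sets $A,B,C,E$, one from each part, have a large intersection. The sets $B$ are written at the start of the context and the sets $A$ at its end. Each set $E$ is stored in the weights of one head. The sets $C$, which are by far the most numerous, are written one after another into a short *header* just before the sets $A$.

The first layer copies the header into every $A$-block, which then holds $A\cap C$. A few edits thus change all the relevant query vectors. In the middle layers, each of these roughly $m$ queries is compared with roughly $n$ keys in each of roughly $LH$ heads. The last layer reports whether any comparison succeeded. Hence $n^{o(1)}$ edits test about $LHmn$ assignments, and faster edits would give a faster satisfiability algorithm.

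With the obvious encoding, success and failure differ by one clause, and softmax needs logits of order $\log^2 n$ to separate them. To reach $\ln n+5$ we use the distributed PCP of Abboud, Rubinstein and Williams [ARW17], in which every unsuccessful intersection is a vanishing fraction of a successful one.

Storing a small part of the search space and enumerating the rest through updates goes back to [AV14]. It was combined with the gap instances of [ARW17] for dynamic set cover in [AAG+19] and for changing Markov decision processes in [PP23].

## 2 Preliminary Definitions

A *context* is a string $x\in\{0,1\}^n$. A causal transformer has $L$ layers, $H$ heads per layer, head dimension $d_0$ and width $d$, where $d_0\le d\le Hd_0$. Position $i$ starts with the vector $z_i=e(x_i)+P(i)\in\mathbb R^d$, the sum of a token embedding and a positional embedding. Each layer has its own weights and computes

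$$s^h_{ij}=\langle Q_hz_i,K_hz_j\rangle,\qquad y_i=z_i+\sum_{h=1}^H O_h\,\frac{\sum_{j\le i}\exp(s^h_{ij})\,V_hz_j}{\sum_{j\le i}\exp(s^h_{ij})},$$

$$z_i\leftarrow y_i+F_2\,\mathrm{ReLU}(F_1y_i+F_0).$$

Here $Q_h,K_h,V_h,O_h^\top\in\mathbb R^{d_0\times d}$. The last line is the *MLP*, which has $O(d)$ hidden units and bias vector $F_0$. We omit normalization layers. The *prediction* $p(x)$ is the probability that the next token is $1$. It is the logistic function of a linear form in the final vector $z_n$.

The *logit range* on a context is the maximum of $s^h_{ij}-s^h_{ij'}$ over all layers, heads and positions $j,j'\le i$. When we bound it for an instance, the bound applies to every context that occurs.

**Edits.** In the *context editing* problem, an algorithm preprocesses a transformer and a context. It then receives a sequence of edits, each of which flips one of the last $m$ tokens. After each edit it outputs a bit, which must be $1$ if $p(x)\ge0.99$ and $0$ if $p(x)\le0.01$. The sequence is fixed in advance, and each answer must be correct with probability at least $2/3$. The algorithm has preprocessing time $t_0$ and amortized edit time $t_1$ if it handles any $r$ edits in total time $t_0+rt_1$.

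Lower bounds are for the word RAM. Upper bounds count arithmetic operations and evaluations of $\exp$.

**Remark 2.1 (Prefix caching).** An edit changes no vector at an earlier position. Recomputing the last $m$ positions costs $O(Lm(Hnd_0+Hd_0d))$. For $H\le n$ and $d_0=n^{o(1)}$, this is $LHm\cdot n^{1+o(1)}$.

**Remark 2.2.** A flip is a deletion followed by an insertion. Lower bounds for flips therefore apply to algorithms that support those two operations.

## 3 Hardness of context editing

**Theorem 3.1 (Main result, optimality of prefix caching).** *Fix constants $\gamma\in(0,1)$, $\mu\in(0,1]$ and $c\ge1$. Let $m,L,H$ be functions of $n$, computable in time $O(n)$, with*

$$n^\mu\le m\le n,\qquad 3\le L\le n,\qquad 1\le H\le n.$$

*Unless SETH is false, context editing has no algorithm with preprocessing time $O(n^c)$ and amortized edit time $O((LHmn)^{1-\gamma})$. This holds for each of the following classes of instances.*

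1. *The width and the magnitudes of the weights are at most $2^{(\log n)^{2/3}}$, and the logit range is at most $\ln(nH)+5$.*
2. *The width is $O(\log n)$, and the weights and the logit range are $O(\log^2n)$. The constants depend on $\gamma$ and $c$.*

We use SETH in its form for bounded-error randomized algorithms.

**Conjecture 3.2 (SETH, [IP01]).** *There is no $\epsilon>0$ such that, for every $k$, satisfiability of $k$-CNF formulas with $N$ variables can be decided in time $O(2^{(1-\epsilon)N})$.*

We also use the sparsification lemma [IPZ01]. For every $k$ and $\delta>0$, there is an integer $c'\ge1$ with the following property. In time $2^{\delta N}\mathrm{poly}(N)$, a $k$-CNF with $N$ variables can be written as a disjunction of at most $2^{\delta N}$ $k$-CNFs on the same variables, each with at most $c'N$ clauses.

Let $0\le\kappa'<\kappa$ be integers. A *$(D,\kappa,\kappa')$-system* consists of four nonempty indexed families $\mathcal A,\mathcal B,\mathcal C,\mathcal E$ of subsets of a universe $U$ of size $D\ge32$. For all members $A,B,C,E$ of the respective families, we require that:

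- $|A\cap B\cap E|\le\kappa$;
- $|A\cap B\cap C\cap E|$ is either equal to $\kappa$ or at most $\kappa'$.

A set $C\in\mathcal C$ is *good* if $|A\cap B\cap C\cap E|=\kappa$ for some $A,B,E$.

**Lemma 3.3 (Encoding a formula).** *Let $\varphi$ be a CNF with $N$ variables and $M\ge4$ clauses. Partition its variables into possibly empty parts $X_A,X_B,X_C,X_E$. There is a system that contains a good set if and only if $\varphi$ is satisfiable. The families $\mathcal A,\mathcal B,\mathcal E$ have one set for each assignment to $X_A,X_B,X_E$ respectively, and $\mathcal C$ has $J$ sets for each assignment to $X_C$. Each set is computable in time $\mathrm{poly}(D,N)$. The parameters depend only on $M$, and either of the following choices is possible.*

- ***Algebraic:*** *$D,J\le2^{O(\sqrt M\log M)}$ and $\kappa'/\kappa\le4M^{-3/2}$.*
- ***Plain:*** *$D=8M$, $J=1$, $\kappa=M$ and $\kappa'=M-1$.*

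The algebraic encoding is a four-party version of the construction in [ARW17], which is based on the protocol of [AW09]. Multiparty versions appear in [KLM19]. Appendix B proves the form that we need.

**Parameters.** Let $\varphi$ have $N$ variables, with $N$ large. By repeating clauses, assume that it has exactly $M=c'N$ clauses. Put

$$\rho=\frac1{2c+8},\qquad n=\lceil2^{\rho N}\rceil,\qquad W=LHmn.$$

Then $n^c$ and $n^4$ are $O(2^{N/2})$, and $n\le W\le n^4$. Use the algebraic encoding for the first class of instances and the plain encoding for the second. In both cases $D,J\le n^{o(1)}$. Choose

$$|X_A|=\Big\lfloor\log_2\frac m{8D}\Big\rfloor,\qquad |X_B|=\Big\lfloor\log_2\frac n{8D}\Big\rfloor,\qquad |X_E|=\lfloor\log_2((L-2)H)\rfloor.$$

These numbers are nonnegative and sum to at most $\log_2W<N$. Put the remaining variables in $X_C$. We obtain

$$2D(|\mathcal A|+1)\le m/2,\qquad 2D|\mathcal B|\le n/2,\qquad |\mathcal E|\le(L-2)H,\tag{1}$$

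and

$$|\mathcal C|=O(JD^2\,2^N/W)=2^{N+o(N)}/W.\tag{2}$$

### 3.1 Construction of a hard instance

The construction applies to any system that satisfies (1). Identify $U$ with $[D]$.

**Context.** A set $S\subseteq U$ is written as a *block* of $2D$ tokens: the vector $\mathbf 1_S$ followed by $\mathbf 1_{U\setminus S}$. Every block has exactly $D$ ones. For $C\in\mathcal C$, the context $x^C$ is

$$\underbrace{\text{one block per }B\in\mathcal B}_{B\text{-blocks}}\quad\underbrace{0\cdots0}_{\text{padding}}\quad\underbrace{\text{the block of }C}_{\text{header}}\quad\underbrace{\text{one block per }A\in\mathcal A}_{A\text{-blocks}}.$$

By (1), the padding can be chosen to make the length $n$, and the header lies within the last $m$ positions. When $m=n$ we also allow the header to be moved to the very front. The analysis covers both placements.

**Embeddings.** The token embedding stores $x_i$ in one coordinate. In other coordinates, $P(i)$ stores:

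- the constant $1$, and the bit $\mathrm{first}(i)$ that indicates $i=1$;
- bits $\mathrm{hdr}(i)$ and $\mathrm{start}(i)$, indicating that $i$ is in the header or is the first position of a block;
- bits $\mathrm{end}_A(i)$ and $\mathrm{end}_B(i)$, indicating the last position of an $A$-block or a $B$-block;
- a vector $o(i)\in\{0,1\}^D$, which is the $u$-th unit vector if $i$ is the $u$-th position of a block and $u\le D$, and is zero otherwise;
- a *code* $\beta(i)$.

The code is zero in the header. Every other block, and the padding, has its own code, shared by all its positions. These codes are nonnegative unit vectors with pairwise inner products at most $\theta<1$. To define them, give the blocks and the padding distinct names of $w=\lceil\log_2n\rceil$ bits.

For the first class, take a prime $r\in[w^3,2w^3]$ and read a name as the coefficients of a polynomial over $\mathbb F_r$. Its code is the normalized indicator vector of the polynomial's graph. This has dimension $O(\log^6n)$ and $\theta=w^{-2}$.

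For the second class, the code is the name followed by its complement, divided by $\sqrt w$. This has dimension $2w$ and $\theta=1-1/w$.

The remaining coordinates form registers $t_i,a_i,b_i\in\mathbb R^D$ and $\tau_i,f_i\in\mathbb R$, all initially zero. We take $d_0=d$, so a head can use any bilinear form as its logit and any linear map as its value. Unused heads have zero weights. The MLPs use the function

$$\chi(t)=\mathrm{ReLU}(3t-1)-\mathrm{ReLU}(3t-2).$$

It takes values in $[0,1]$, equals $0$ for $t\le1/3$, and equals $1$ for $t\ge2/3$.

**The loading layer.** Layer 1 uses one head, with logits

$$s_{ij}=\lambda_1\big(\langle\beta(i),\beta(j)\rangle+\mathrm{hdr}(j)\big)+x_j\ln3,\qquad\lambda_1=\frac{\ln(24n)}{1-\theta}.\tag{3}$$

Its value at $j$ is $8D\cdot o(j)$, and it writes its output to $t_i$. For every $u\in U$, the MLP sets

$$\begin{aligned}a_i(u)&=\chi\big(t_i(u)-4-8D(1-\mathrm{end}_A(i))\big),\\ b_i(u)&=\chi\big(t_i(u)-4-8D(1-\mathrm{end}_B(i))\big).\end{aligned}\tag{4}$$

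**The search layers.** Assign a set of $\mathcal E$ to every head in layers $2,\dots,L-1$, so that every set is used. The head with set $E$ has logits

$$s_{ij}=\lambda_2\sum_{u\in E}a_i(u)b_j(u)+(\lambda_2\kappa-\ln4)\,\mathrm{first}(j),\qquad\lambda_2=\frac{\ln(16nH)}{\kappa-\kappa'}.\tag{5}$$

Its value at $j$ is $1-\mathrm{first}(j)$, and it adds its output to $\tau_i$. Position 1 thus absorbs most of the attention unless a matching key is present. The MLP adds $\chi(\tau_i+f_i)-\mathrm{ReLU}(f_i)$ to $f_i$ and adds $-\mathrm{ReLU}(\tau_i)$ to $\tau_i$. Both registers are nonnegative, so the effect is

$$f_i\leftarrow\chi(\tau_i+f_i),\qquad\tau_i\leftarrow0.\tag{6}$$

**The collecting layer.** Layer $L$ uses one head, with logits

$$s_{ij}=\ln(16n)\,f_j+\ln(4n)\,\mathrm{first}(j).\tag{7}$$

Its value, output register and MLP are the same as in a search layer. The prediction is the logistic function of $10f_n-5$.

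**Update sequence.** We visit the contexts $x^C$, $C\in\mathcal C$, in any order, starting from a context with an arbitrary different block in the header. To pass from one header to the next, we take the elements on which they differ one at a time and flip the two tokens of each. This uses at most $2D$ edits per set, and the header always has between $D-1$ and $D+1$ ones.

### 3.2 Analysis

We follow the registers through the layers. The proofs of the next four lemmas are in Appendix B.

**Lemma 3.4 (Loading).** *Run layer 1 on $x^C$. At the end of the block of $A$, we have $a_i=\mathbf 1_{A\cap C}$. At the end of the block of $B$, we have $b_j=\mathbf 1_B$ if the block precedes the header, and $b_j=\mathbf 1_{B\cap C}$ otherwise. All other registers $a_i$ and $b_j$ are zero.*

**Lemma 3.5 (Search).** *On $x^C$, after layer $L-1$, every $f_i$ is $0$ or $1$. It is $1$ exactly when $i$ ends the block of a set $A$ such that $|A\cap B\cap C\cap E|=\kappa$ for some $B$ and $E$.*

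**Lemma 3.6 (Prediction).** *If $C$ is good then $p(x^C)\ge0.99$. Otherwise $p(x^C)\le0.01$.*

**Lemma 3.7 (Size and logit range).** *For large $N$, the algebraic encoding gives an instance in the first class of Theorem 3.1, and the plain encoding gives one in the second.*

*Proof of Theorem 3.1.* Suppose that the algorithm exists. Take $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\gamma\rho/4)N})$. Sparsify the input formula with $\delta=\gamma\rho/2$, and treat each resulting formula $\varphi$ as follows.

Build the transformer and the initial context, in time $n^{2+o(1)}$. Run $O(N)$ independent copies of the algorithm on the update sequence, and take their majority answer at each context $x^C$. By a union bound, all these answers, over all the sparse formulas, are correct with probability at least $2/3$. By Lemmas 3.3 and 3.6, $\varphi$ is satisfiable if and only if one of its answers is $1$.

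By (2), there are at most $2D|\mathcal C|=2^{N+o(N)}/W$ edits, and each header is generated in time $2^{o(N)}$. Since $W\ge2^{\rho N}$, the time spent on $\varphi$ is at most

$$2^{o(N)}\Big(n^c+n^2+\frac{2^N}{W}\cdot W^{1-\gamma}\Big)\le2^{(1-\gamma\rho)N+o(N)}.$$

Over all the sparse formulas this is $2^{(1-\gamma\rho/2)N+o(N)}$, contradicting the choice of $k$. Lemma 3.7 gives the restrictions on the instances. ∎

**Remark 3.8.** On the contexts $x^C$, every argument of $\chi$ is at most $1/4$ or at least $4/5$, and the MLP weights are integers. Rounding the other weights and the codes to $O(\log n)$ bits therefore leaves the prediction unchanged. For $L=3$ and $H=1$ the part $X_E$ is empty, so the transformer depends only on the size parameters and not on the formula.

### 3.3 A single edit, and learned repair

The edits above accumulate. Suppose instead that each edit is applied to the original context, as when one measures the influence of every token by perturbing it [CSGM24]. There are only $n$ possible edits, so all answers can be tabulated in time $n^{3+o(1)}$. Polynomially less preprocessing gives no polynomial saving at all.

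**Theorem 3.9 (One edit).** *Fix $\gamma\in(0,1)$. Unless SETH is false, no algorithm with preprocessing time $O(n^{3-\gamma})$ answers a single edit at an arbitrary position in time $O(n^{2-\gamma})$. Moreover, the answers to all $n$ single edits cannot be computed in total time $O(n^{3-\gamma})$. This holds for three layers, two heads and width $O(\log n)$.*

A trained repair network is not covered by these theorems, because its training may be arbitrarily expensive and it is only expected to work on most inputs. For this case we use *non-uniform SETH*. This is Conjecture 3.2 for RAM algorithms that also receive $O(2^{(1-\epsilon)N})$ bits of advice depending only on $N$.

**Theorem 3.10 (Unlimited preprocessing, average case).** *Assume non-uniform SETH, and fix $\gamma\in(0,1)$ and $c\ge1$. For infinitely many $n$, there are a three-layer, one-head transformer of width $\mathrm{polylog}(n)$, a document $y$, and a distribution on prompts $v$ of length $n-|y|=\mathrm{polylog}(n)$, such that:*

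- *for every prompt in the support, $p(vy)\ge0.99$ or $p(vy)\le0.01$;*
- *every deterministic program of at most $n^c$ bits, tables included, that runs in time $n^{2-\gamma}$ on input $v$ names the likelier next token with probability at most $1/2+n^{-\gamma/4}$.*

The program may depend arbitrarily on the transformer, the document and the distribution. Randomized programs are covered by fixing their coins and increasing $c$. The proof makes the document independent of the formula, as Gajulapalli, Golovnev, King and Saraogi [GGKS26] do for online orthogonal vectors. It then applies the minimax argument behind boosting and hard-core distributions [Sch90, Imp95]. Both theorems are proved in Appendix B.

## 4 Architectures with cheaper edits

The reduction needs one layer to spread the edit, one to search, and one to collect the result. We now show that this pattern accounts for all quadratic behavior in a wider class of models. Throughout this section $m=n$, the depth is constant, and the width and number of heads are $n^{o(1)}$.

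Besides attention layers, we allow two other types, each followed by an MLP.

- A *local* layer is attention restricted to the last $n^{o(1)}$ positions.
- A *recurrent* layer keeps a state $\sigma_i=G(z_i)\odot\sigma_{i-1}+F(z_i)$ of dimension $O(d)$, with $\sigma_0=0$, and outputs $y_i=z_i+O\sigma_i$. Here $\odot$ is the entrywise product, and $G,F$ are ReLU networks with one hidden layer of $O(d)$ units.

An *architecture* is a fixed sequence of layer types. Attention and recurrent layers are called *global*. An attention layer is *enclosed* if there is a global layer somewhere before it and another somewhere after it.

**Theorem 4.1 (Classification).** *Consider an architecture with at least two global layers, and allow polynomial preprocessing. If it has an enclosed attention layer, its optimal amortized edit time is $n^{2\pm o(1)}$. Otherwise it is $n^{1\pm o(1)}$. The upper bounds are unconditional, hold for every edit, and compute $p(x)$ exactly. The lower bounds assume SETH.*

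In particular, Theorem 3.1 fails for two layers. Also, for a purely recurrent model with at least two layers, replaying the context is optimal.

The linear-time algorithm treats the three parts of the stack differently. The first global layer sees only $n^{o(1)}$ changed inputs, so its sums can be corrected. The last is needed at only $n^{o(1)}$ positions. The layers between them are cheap enough to run again.

We next show that the logit range in Theorem 3.1 is essentially the smallest possible. The proof is a standard importance sampling argument.

**Theorem 4.2 (Flat attention).** *Suppose that the logit range is at most $R$. Suppose also that the width, the number of heads, and the magnitudes of all weights and of all entries of the vectors $z_i$ are at most $\Lambda\ge2$. For constant depth, $p(x)$ can be estimated after each edit to within $\epsilon\in(0,1)$, with probability at least $1-1/n$, in expected time $e^{2R}\,\mathrm{poly}(\Lambda,1/\epsilon,\log n)$.*

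For $\Lambda=n^{o(1)}$, a range of $(1-\gamma)\ln n$ therefore allows edits in time $n^{2-2\gamma+o(1)}$, while a range of $\ln n+5$ requires $n^{2-o(1)}$. Both theorems are proved in Appendix C.

## 5 Discussion

Under SETH, a method that repairs a cache polynomially faster than prefix caching must rely on special properties of the weights or the text. Approximation and polynomial preprocessing are not enough. Theorem 4.1 suggests an alternative in the design of the model: restrict full attention to the first and last global layers.

Our results concern constructed weights and absolute positional embeddings. They do not exclude constant-factor savings, or larger savings on trained models. Two natural questions remain. One is whether Theorem 3.10 holds for uniformly random prompts. The other is whether some efficiently checkable property of trained weights permits fast edits even when attention is sharp.

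## A Additional related work

**Models designed for editing.** Several works modify the model to make updates cheaper, through quantized activations [SA23] or memories built for reuse and deletion [WL26]. Deletion from linear attention is studied in [QH26]. Replay of the suffix is studied for agents that must forget a record in [FWR26], where cost is measured in recomputed transitions. Our bounds measure running time and place no restriction on how the algorithm works.

**Tools.** Addressing positions through nearly orthogonal codes is a familiar device in transformer constructions; see [SHT23]. Sampling keys to approximate attention is also standard; see [HJK+24].

## B Missing proofs from Section 3

*Proof of Lemma 3.3.* For $\pi\in\{A,B,C,E\}$ and an assignment to $X_\pi$, let $u_\pi\in\{0,1\}^M$ mark the clauses in which that assignment makes no literal true. Four partial assignments together satisfy $\varphi$ exactly when $u_A(i)u_B(i)u_C(i)u_E(i)=0$ for every $i$.

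*Plain encoding.* Let $U$ consist of all tuples $(i,v_A,v_B,v_E)\in[M]\times\{0,1\}^3$. For $\pi\in\{A,B,E\}$, an assignment to $X_\pi$ gives the set of tuples with $v_\pi=u_\pi(i)$. An assignment to $X_C$ gives the set of tuples with $v_Av_Bv_Eu_C(i)=0$. Then $A\cap B\cap E$ has exactly one tuple for each clause. That tuple belongs to $C$ exactly when the clause is satisfied. This proves all the claims.

*Algebraic encoding.* Let $T=\lceil\sqrt M\rceil$, and take the least prime $q\ge T^4$, so that $q\le2T^4$. Pad each $u_\pi$ with zeros and arrange it as a $T\times T$ array. Let $g_{\pi,j}\in\mathbb F_q[\xi]$ be the polynomial of degree less than $T$ with $g_{\pi,j}(i)=u_\pi(i,j)$ for $i\in[T]$. Define

$$\Psi=\sum_{j=1}^Tg_{A,j}\,g_{B,j}\,g_{C,j}\,g_{E,j}.$$

Its degree is at most $4T-4$. For $i\in[T]$, the value $\Psi(i)$ is a sum of $T<q$ zeros and ones. Hence the assignment satisfies $\varphi$ if and only if $\Psi$ vanishes on $[T]$.

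Let $U$ consist of all tuples $(\xi,v_A,v_B,v_E)\in\mathbb F_q\times(\mathbb F_q^T)^3$. For $\pi\in\{A,B,E\}$, an assignment to $X_\pi$ gives the set of tuples with $v_\pi=(g_{\pi,j}(\xi))_{j\in[T]}$. For each assignment to $X_C$, and each polynomial $\nu$ of degree at most $4T-4$ that vanishes on $[T]$, include the set

$$C=\Big\{(\xi,v_A,v_B,v_E):\ \sum_jv_A(j)v_B(j)v_E(j)\,g_{C,j}(\xi)=\nu(\xi)\Big\}.$$

Now $A\cap B\cap E$ has exactly one tuple for each $\xi$, and that tuple is in $C$ exactly when $\Psi(\xi)=\nu(\xi)$. So the fourfold intersection has size $q$ if $\Psi=\nu$, and at most $4T$ otherwise. The choice $\nu=\Psi$ is available exactly for satisfying assignments. Take $\kappa=q$ and $\kappa'=4T$. Then $\kappa'/\kappa\le4T^{-3}\le4M^{-3/2}$, while $D=q^{3T+1}$ and $J\le q^{4T}$. ∎

*Proof of Lemma 3.4.* Every coordinate of $t_i$ lies in $[0,8D]$. By (4), $a_i=0$ unless $\mathrm{end}_A(i)=1$, and $b_i=0$ unless $\mathrm{end}_B(i)=1$.

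Let $i$ end an $A$-block or a $B$-block that holds the set $S$. Call $j\le i$ a *target* if it is in this block or in the header. By (3), a target has unnormalized attention weight $e^{\lambda_1}3^{x_j}$, and any other position has weight at most $3e^{\theta\lambda_1}$. A full block of targets has total weight $4De^{\lambda_1}$. The fraction of attention on non-targets is therefore at most

$$\frac{3n\,e^{-(1-\theta)\lambda_1}}{4D}=\frac1{32D}.$$

Values lie in $[0,8D]$, so $t_i(u)$ is within $1/4$ of the weighted average over targets alone.

If the block precedes the header, this average is $2\cdot3^{\mathbf 1_S(u)}$. It equals $6$ for $u\in S$ and $2$ otherwise. If the block follows the header, the average is $3^{\mathbf 1_S(u)}+3^{\mathbf 1_C(u)}$. It equals $6$ for $u\in S\cap C$ and is at most $4$ otherwise. Thus $t_i(u)-4$ is at least $7/4$ on the claimed set and at most $1/4$ off it. Now apply (4). ∎

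*Proof of Lemma 3.5.* Consider the head with set $E$. By Lemma 3.4, the sum in (5) equals $|A\cap B\cap C\cap E|$ when $i$ and $j$ end the blocks of $A$ and $B$. Otherwise it is zero, and in particular it is zero for $j=1$. Call $j$ a *match* for $i$ if the sum is $\kappa$. All $B$-blocks precede all $A$-blocks, so the causal mask hides no match.

The head outputs the fraction of attention that falls outside position 1. If there is a match, its weight is four times that of position 1, and the output is at least $4/5$. If there is none, the output is at most

$$\frac{n\,e^{\lambda_2\kappa'}}{e^{\lambda_2\kappa}/4}=\frac1{4H}.$$

Hence $\tau_i\ge4/5$ if some head of the layer has a match, and $\tau_i\le1/4$ otherwise. By (6), the layer sets $f_i=1$ in the first case and preserves $f_i\in\{0,1\}$ in the second. It resets $\tau_i$ and leaves $a_i,b_i$ unchanged. The lemma follows by induction over the layers, since every $E$ is used. ∎

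*Proof of Lemma 3.6.* Before the last layer $f_1=0$. If $C$ is good, Lemma 3.5 gives a position $j$ with $f_j=1$. By (7), its weight is four times that of position 1. So $\tau_n\ge4/5$, and the final value of $f_n$ is $1$. Otherwise all $f_j$ are zero, $\tau_n\le n/(4n)=1/4$, and the final value is $0$. The logistic function exceeds $0.99$ at $5$ and is below $0.01$ at $-5$. ∎

*Proof of Lemma 3.7.* The width is $O(D)$ plus the dimension of the codes. All weights are $O(D+\lambda_1+\lambda_2\kappa)$. On any context, the logits in (3) lie in $[0,\lambda_1+\ln3]$. Those in (7) lie in $[0,\ln(16n)]$, because $f_j\in[0,1]$ and $f_1=0$.

For (5) we must also consider partly rewritten headers. Such a header has between $D-1$ and $D+1$ ones. Let $i$ end an $A$-block or a $B$-block that holds $S$, and let $u\notin S$. The calculation in Lemma 3.4 gives

$$t_i(u)\le\frac{4\cdot8D}{8D-2}+\frac14\le4+\frac13,$$

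since $D\ge32$. So at all times $a_i\le\mathbf 1_A$ and $b_j\le\mathbf 1_B$ entrywise at the respective block ends, and these registers vanish elsewhere. The sum in (5) is thus at most $|A\cap B\cap E|\le\kappa$, and the logits lie in $[0,\lambda_2\kappa]$.

In the first class, $M=\Theta(\log n)$ and $H\le n$ give

$$\lambda_1+\ln3=\ln(72n)+o(1),\qquad\lambda_2\kappa=\frac{\ln(16nH)}{1-\kappa'/\kappa}=\ln(16nH)+o(1).$$

Both are at most $\ln(nH)+5$ for large $n$. Also $D=2^{O(\sqrt{\log n}\,\log\log n)}$, which gives the bounds on the width and weights. In the second class, $D$ and the code dimension are $O(\log n)$, while $\lambda_1$ and $\lambda_2\kappa$ are $O(\log^2n)$. ∎

*Proof of Theorem 3.9.* An algorithm for one edit can be run $n$ times, undoing its writes to memory after each run. So it suffices to prove the second claim.

Take a sparse formula and its plain encoding, with $|X_A|=|X_B|=\lceil N/3\rceil$ and $X_E=\emptyset$. Let $n=8D\cdot2^{\lceil N/3\rceil}$. Use the construction of Section 3.1 with $L=3$ and $H=2$, but omit the header. The padding has length $n/2\ge|\mathcal C|$. Give each $C\in\mathcal C$ its own padding position $j_C$. Extend $P$ by a bit $\mathrm{sel}(j)$ that marks these positions, and by a vector that is $-4\cdot\mathbf 1_{U\setminus C}$ at $j_C$ and zero at unmarked positions.

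The second head of layer 1 uses this vector as its value and adds its output to $t_i$. Its logits are $\ln(32n)\,(x_j+\mathrm{sel}(j))$.

Suppose that only $j_C$ is flipped. At the end of a block holding $S$, the first head contributes $2\cdot3^{\mathbf 1_S(u)}\pm1/4$ to $t_i(u)$, as in Lemma 3.4. The second head contributes zero in the $B$-blocks, which precede the padding. In the $A$-blocks, it puts all but $1/32$ of its attention on $j_C$, and so contributes $-4\cdot\mathbf 1_{U\setminus C}(u)\pm1/8$. It is never positive. At the end of the block of $A$, we therefore have $t_i(u)\ge6-3/8$ for $u\in A\cap C$ and $t_i(u)\le2+3/8$ otherwise.

Thus (4) again gives $a_i=\mathbf 1_{A\cap C}$ and $b_j=\mathbf 1_B$ at the block ends, and zero elsewhere. The proofs of Lemmas 3.5 and 3.6 apply unchanged, so the answer to this edit tells us whether $C$ is good.

Computing all answers in time $O(n^{3-\gamma})$ would decide the sparse formula in time $2^{(1-\gamma/3)N}\mathrm{poly}(N)$, including repetitions to reduce the error. Sparsifying with $\delta=\gamma/6$ then contradicts SETH. ∎

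*Proof of Theorem 3.10.* Let $\rho'=1/(4c+4)$. Take $k$ for which non-uniform SETH rules out the saving $\epsilon=\gamma\rho'/4$.

*A universal document.* For an integer $N'$, let $X_A$ and $X_B$ have $N'$ variables each, and let $X_E=\emptyset$. List all clauses with at most $k$ literals on these variables, including the empty clause. There are $M=O((N')^k)$ of them. Build $\mathcal A,\mathcal B,\mathcal E$ from this list by the plain encoding.

For every sublist $\psi$, define $C_\psi$ as in the plain encoding, with $u_C$ the indicator vector of $\psi$. Then $|A\cap B\cap C_\psi\cap E|$ is $M$ minus the number of clauses of $\psi$ that the assignment violates. We obtain a $(D,M,M-1)$-system with $D=8M$, in which $C_\psi$ is good exactly when $\psi$ is satisfiable.

Apply Section 3.1 with $L=3$, $H=1$ and $m=n=8D\cdot2^{N'}$, placing the header at the front. Let $v_\psi$ be the block of $C_\psi$, and let $y$ be the rest of the context. The transformer and $y$ do not depend on $\psi$. The width and the prompt length are $\mathrm{polylog}(n)$. Lemma 3.6 gives the first claim, and shows that the likelier token after $v_\psi y$ tells us whether $\psi$ is satisfiable.

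*From most prompts to all prompts.* Put $\eta=n^{-\gamma/4}$. Suppose that for all large $N'$, every distribution on the prompts $v_\psi$ admits a program of the stated size and time with success probability above $1/2+\eta$. There are finitely many programs and prompts. By the minimax theorem, some distribution on programs succeeds with probability at least $1/2+\eta$ on every prompt.

Draw $O(D/\eta^2)$ programs from this distribution. There are at most $2^D$ prompts, so Hoeffding's inequality and a union bound show that, for some draw, the majority vote is right on all of them. This vote has size at most $n^{c+1}$ and takes time $n^{2-\gamma/2+o(1)}$.

*Solving $k$-SAT.* Given a $k$-CNF with $N$ variables, set $N'=\lfloor\rho'N\rfloor$ and take the majority program as advice. Its size is at most $2^{N/4+o(N)}$. Each assignment to the last $N-2N'$ variables leaves a formula $\psi$ on the first $2N'$, and we decide it by running the program on $v_\psi$. Writes to memory are undone between runs. The total time is

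$$2^{N-2N'}\cdot2^{(2-\gamma/2)N'+o(N)}=2^{(1-\gamma\rho'/2)N+o(N)},$$

contradicting the choice of $k$. So a distribution as claimed exists for infinitely many $N'$. ∎

## C Missing proofs from Section 4

*Proof of Theorem 4.1.*

*Upper bounds.* Evaluation from scratch takes time $n^{2+o(1)}$. Suppose now that no attention layer is enclosed.

Only local layers precede the first global layer. An edit therefore changes its input on a set $\Delta$ of $n^{o(1)}$ positions, and we can compute these inputs in time $n^{o(1)}$.

If this layer is recurrent, run it again in time $n^{1+o(1)}$. If it is an attention layer, keep a balanced binary tree for each head and each position $i$. Leaf $j\le i$ holds the pair $(e^{s_{ij}},e^{s_{ij}}Vz_j)$, and each internal node holds the sum of its children. For $i\in\Delta$, rebuild the tree. For $i\notin\Delta$, the query is unchanged, so at most $|\Delta|$ leaves and their ancestors need updating. The roots give all outputs of the layer, in total time $n^{1+o(1)}$.

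Every layer strictly between the first and last global layers is local or recurrent. We rerun these layers, and the MLPs, in time $n^{1+o(1)}$. Only local layers follow the last global layer, so its output is needed only at the last $n^{o(1)}$ positions. Each of these costs $n^{1+o(1)}$.

*The quadratic lower bound.* Use the enclosed attention layer for searching, an earlier global layer for loading, and a later one for collecting. Make all other layers the identity by setting their output weights to zero. It remains to implement loading and collecting with recurrent layers.

For loading, use two state vectors in $\mathbb R^D$. In coordinate $u$, the first has gate $1-\mathrm{start}(i)$ and input

$$6\,\mathrm{ReLU}\big(x_i+o(i)_u-1\big).$$

The second has gate $1$ and input

$$-6\,\mathrm{ReLU}\big(o(i)_u+\mathrm{hdr}(i)-x_i-1\big).$$

Write their sum to $t_i$. Its entries never exceed $6$. At the end of an $A$-block or a $B$-block holding $S$, it is $6\cdot\mathbf 1_S$ before the header and $6\cdot\mathbf 1_S-6\cdot\mathbf 1_{U\setminus C}$ after it. So the MLP (4) gives the conclusion of Lemma 3.4.

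For collecting, use a scalar state with gate $1$ and input $f_i$, and write it to $\tau_i$. Then $\tau_n=\sum_jf_j$, and (6) gives the conclusion of Lemma 3.6. The proof of Theorem 3.1 now applies with $m=n$, $L=3$ and $H=1$.

*The linear lower bound.* Take $X_B=X_E=\emptyset$, and keep $|X_A|=\lfloor\log_2(n/8D)\rfloor$. There is now one set $B$ and one set $E$. Use one global layer for loading. Then

$$c_j=\sum_{u\in B\cap E}a_j(u)$$

is a linear function of $z_j$. It equals $|A\cap B\cap C\cap E|$ at the end of the block of $A$, and is zero elsewhere.

A later global layer tests whether some $c_j$ equals $\kappa$. An attention layer does this with (5), using $c_j$ in place of the sum, and the proof of Lemma 3.5 applies at position $n$. A recurrent layer instead accumulates $\mathrm{ReLU}(c_j-\kappa+1)$ in $\tau_n$. In both cases, (6) sets $f_n=1$ if $C$ is good and $f_n=0$ otherwise.

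Here $|\mathcal C|=2^{N+o(N)}/n$. The calculation in the proof of Theorem 3.1, with $W=n$, excludes amortized time $O(n^{1-\gamma})$ for every $\gamma>0$. ∎

*Proof of Theorem 4.2.* Let $\eta\in(0,1/2)$ be chosen below, and put $\Gamma=c_0e^R\eta^{-2}\log(n\Lambda)$ for a large constant $c_0$. During preprocessing, include each position $j<n$ in a set $I$ independently with probability $\pi_j=\min(1,\Gamma/j)$. Always include $n$, and put $\pi_n=1$.

After an edit, run the transformer on the positions in $I$ only, with their original positional embeddings. In every head, add $-\ln\pi_j$ to the logit of key $j$. Since $\mathbb E|I|^2=O(\Gamma^2\log^2n)$, the expected time is $\Gamma^2\,\mathrm{poly}(\Lambda,\log n)$.

*Sampling error.* Fix the current context, a layer, a head and a position $i$. Let $\omega_j$, $j\le i$, be the attention weights in the exact computation. They are independent of $I$ and satisfy $\omega_j\le e^R/i$. Whenever $\pi_j<1$, we therefore have $\omega_j/\pi_j\le e^R/\Gamma$.

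For fixed numbers $v_j\in[-1,1]$, consider

$$\sum_{j\in I,\ j\le i}\frac{\omega_jv_j}{\pi_j}.$$

Its mean is $\sum_j\omega_jv_j$. Its random terms have magnitude at most $e^R/\Gamma$, and its variance is at most $e^R/\Gamma$. By Bernstein's inequality, it is within $\eta$ of its mean except with probability $2\exp(-\Omega(\eta^2\Gamma e^{-R}))$.

Apply this with $v_j=1$, and with each coordinate of $Vz_j/\Lambda^3$. Take a union bound over all layers, heads, positions and coordinates. With probability at least $1-1/n$, every sampled head, *when given the exact inputs*, has error $O(\Lambda^3\eta)$ in each coordinate.

*Propagation of error.* Let $\delta_\ell$ be the largest error in any coordinate at any position of $I$ after layer $\ell$, so that $\delta_0=0$. If $\delta_{\ell-1}\le1$, the logits and values in layer $\ell$ differ from their exact versions by at most $\Lambda^{O(1)}\delta_{\ell-1}$. Changing each logit by at most $\zeta$ changes a softmax distribution by at most $2\zeta$ in $\ell_1$. The output projections and the MLP are $\Lambda^{O(1)}$-Lipschitz. Therefore

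$$\delta_\ell\le\Lambda^{c_1}(\delta_{\ell-1}+\eta)$$

for a constant $c_1$. Taking $\eta=\epsilon\,\Lambda^{-c_2L}$ with a sufficiently large constant $c_2$ keeps every $\delta_\ell$ below $1$ and makes the error in $p(x)$ at most $\epsilon$. Since $L$ is constant, the running time is as claimed. ∎
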